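# Parallel Simulation of Markov Chain Replications That Compete for Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ replications of an absorbing Markov chain run in series, and that each stops at the first state with unused capacity and consumes one unit of it. Internal diffusion limited aggregation (DLA) is the case of unit capacities. Every replication depends on its predecessors. This paper shows that one can nevertheless generate the transition counts and final occupancies, to within $\delta$ in total variation, from $O(\ell^2)$ batches of *independent* replications and $O(\ell^3)$ linear systems. Here the chain has $n$ states and an explicitly given transition matrix, $H$ is a known bound on its mean absorption times, and $\ell=\ln(2nkH/\delta)$. Reversibility is not assumed.

With unit cost arithmetic, one implementation takes parallel time $\ell^{O(1)}$ on $(nkH\ell)^{O(1)}$ processors. Another has mean serial cost $O(m(nH)^\varepsilon\ell^{O(1)})$ for any fixed $\varepsilon>0$, where $m$ is the number of positive transition probabilities. In particular, internal DLA on any finite connected undirected graph can be sampled with inverse polynomial error in polylogarithmic parallel time, or in almost linear serial time.

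## Introduction

Fishman (1981) reduces the cost of simulating $k$ tours of a Markov chain by running them side by side and recording only how many make each transition. The tours in that study do not affect one another, so their order is immaterial. Many experiments lack this property. A customer who searches for stock, or a job that searches for a free slot, removes a resource and thereby changes the law of every later search. It is then unclear whether a serial experiment can be replaced by a few parallel ones.

The basic model of this kind is internal DLA (Diaconis and Fulton 1991). Moore and Machta (2000) prove that predicting its cluster from prescribed paths is complete for comparator circuits, which is evidence against a fast parallel algorithm. For random planar clusters they give a relaxation method whose measured parallel time is compatible with either a polylogarithm or a small power of $k$. Friedrich and Levine (2013) treat general directed graphs by correcting an initial guess of the visit counts. Their cost depends on the guess, and they observe about $k^{1.5}$ on the square lattice. Bringmann et al. (2014) prove a mean cost $O(k\ln^2k)$ on that lattice. These speeds rely on knowing that the cluster is nearly round.

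The present paper needs no geometric information. It reduces the interacting experiment, on any finite absorbing chain and with any capacities, to polylogarithmically many batches of Fishman's independent kind. In each batch a fraction of the replications move, stopping at random according to a fluid approximation. They may pass a state that still has room, provided that the replications held in reserve are almost certain to fill it. This gives polylogarithmic parallel time for the random clusters of Moore and Machta, in every dimension.

Section 1 defines the model and states the main theorem. Section 2 gives the reduction, and Section 3 applies it to internal DLA. Section 4 bounds the cost of one batch. Section 5 lists the issues that remain. All proofs are in the Appendix.

## 1. The Finite Capacity Model

Consider a chain with transient states $V=\{1,\dots,n\}$, absorbing state $0$ and $m$ positive transition probabilities $p(x,y)$, $x\in V$. Let $P$ be its matrix on $V$, let $G=(I-P)^{-1}$, and let $H$ be a known bound on the row sums of $G$. Measures are row vectors, $|s|$ is the total mass of $s$, and inequalities hold entrywise.

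State $x$ has integer capacity $c(x)\in[0,k]$ and is the starting point of $s(x)$ replications, where $|s|=k$. The replications run one at a time. Each stops at $0$ or at the first state, possibly its starting point, at which fewer than $c(x)$ of its predecessors have stopped. Let $N_{xy}$ be the total number of transitions from $x$ to $y$. The table $(N_{xy})$ determines the final occupancies and every additive reward $\sum A_{xy}N_{xy}$.

A *batch* is the corresponding table for independent replications. We allow these to stop at each visit to $x$ with a prescribed probability $a(x)$.

Real arithmetic, standard elementary functions and uniform variates have unit cost. Binomial variates then have bounded mean cost (Devroye 1986). Fix $0<\delta<1$, put $\ell=\ln(2nkH/\delta)$, and let $\tilde O$ suppress a fixed power of $\ell$.

A *solve* finds $f$ with $\|(I-Q)f-b\|_2\le\rho\|b\|_2$, or does the same for the transposed system. Here $Q$ is an absorbing chain with $m'$ transitions and mean absorption times at most $H'$. A solve has mean cost $m'\ln^{O(1)}(m'H'/\rho)$ by Theorem 2 of Ahmadinejad et al. (2019), used with the solver of Cohen et al. (2018). One checks the residual and repeats if necessary. All our solves have $\ln(m'H'/\rho)=O(\ell)$.

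**Theorem 1.** A table whose law is within $\delta$ of that of $(N_{xy})$ in total variation can be generated in each of the following ways.

(i) From $O(\ell^2)$ batches of at most $k$ replications, $O(\ell^3)$ solves and $\tilde O(m)$ other operations.

(ii) In parallel time $\ell^{O(1)}$ on $(nkH\ell)^{O(1)}$ processors with shared memory.

(iii) At mean serial cost $\tilde O(m+\operatorname{tr}G)$.

(iv) At mean serial cost $\tilde O(m(nH)^\varepsilon)$ for any fixed $\varepsilon>0$, with a constant that depends on $\varepsilon$.

Part (i) is the central statement. Since the table can have $m$ nonzero entries, part (iv) is optimal apart from the factor $\tilde O((nH)^\varepsilon)$.

### Stack Representation

Following Diaconis and Fulton (1991), give each $x\in V$ a stack of independent cards with law $p(x,\cdot)$. *Firing* $x$ reads its next card and sends one unit to the state named there. For an integer vector $\sigma$ and firing counts $u$, put

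$$\sigma_u(y)=\sigma(y)-u(y)+\sum_x\#\{\text{cards naming }y\text{ among the first }u(x)\text{ at }x\}.$$

A firing at $x$ is *legal* if $\sigma_u(x)>0$. If $u\le u'$ and $u(x)=u'(x)$, then $\sigma_u(x)\le\sigma_{u'}(x)$. This gives the least action principle:

$$\text{if }\sigma_{u'}\le0\text{ and }u\le u',\text{ a legal firing preserves }u\le u'.\tag{1}$$

Hence all maximal legal sequences end at the same counts $U$, called the *odometer* of $\sigma$, and $U$ is the least $u$ with $\sigma_u\le0$. A maximal legal sequence begun at any $u\le U$ also ends at $U$. The serial experiment is a maximal legal sequence for $\sigma=s-c$. It therefore suffices to tally the first $U(x)$ cards of each stack.

## 2. Fluid Plans in Parallel Simulation

For real $s,c\ge0$ the fluid version of the model is the divisible sandpile (Levine and Peres 2009). Its odometer is the unique solution of

$$u=(s-c+uP)^+.\tag{2}$$

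Call $f\ge0$ a *plan* for $(s,c)$ if $z=s+fP-f$ satisfies $z(x)\ge c(x)$ wherever $f(x)>0$. Thus only full states emit fluid. For any $f\ge0$ define

$$A_{s,c}(f)=\sum_xf(x)p(x,0)+\sum_x\min\{c(x),(s+fP)(x)\}.$$

For a plan this is the mass that has been absorbed or stored, and it equals $|s|-|(z-c)^+|$.

**Theorem 2.**

(i) With $O(\ln 2nH)$ solves one can find a plan with $A_{s,c}(f)\ge|s|/4$.

(ii) Repeating (i) $t$ times solves (2) with $L^1$ error at most $(3/4)^tH|s|$.

The proof uses the classical idea of replacing an obstacle by a penalty, followed by a shift that restores feasibility. Chen, Peng and Wang (2021) obtain nearly linear cost for the undirected fluid problem by other means.

The simulation proceeds in rounds. At the start of a round, write $s=\sigma_u^+$ for the unplaced replications and $c=\sigma_u^-$ for the unused capacities. Given a parameter $L\ge1$, a round is as follows.

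1. Find a plan $f$ for $(s/2,c)$ by Theorem 2(i). Let $S=\{f>0\}$, let $G_S$ be the Green matrix of the chain killed outside $S$, and put $y=sG_S$.
2. On $S$, find $\hat y$ within $1$ of $y$, and find $\gamma$ with $G_S(x,x)\le\gamma(x)\le2G_S(x,x)$. Lemma 1 of the Appendix supplies $\gamma$ with high probability.
3. Call $x\in S$ *soft* if $c(x)>0$ and $\hat y(x)\ge2L\gamma(x)$. Call it *hard* if $c(x)>0$ and it is not soft.
4. Put $a(x)=1$ outside $S$ and at hard states. Elsewhere put $a(x)=1-f(x)/(s/2+fP)(x)$.
5. Select each unplaced replication with probability $1/16$. Run the selected ones as a batch with stopping probabilities $a$, and add their departure counts $v$ to $u$.

**Theorem 3.** Condition on the earlier rounds and on steps 1 to 4, with $\gamma$ correct. Let $W$ be the odometer of $s-c$ on the unread cards. Then

(i) $\operatorname{pr}(v\not\le W)\le4ne^{-L/1100}$.

(ii) The mean number of unplaced replications after the round is at most $\big(1-\tfrac1{256L}\big)|s|$.

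Departures from soft states may be illegal. Part (i) shows that, with high probability, they read only cards that the serial experiment would read anyway. Part (ii) shows that few rounds are needed.

## 3. An Illustration

Consider internal DLA on $\mathbb Z^d$ for fixed $d$, with unit capacities and $k$ simple random walks from the origin. No walk reaches the boundary of the box of radius $k$, so that boundary may serve as state $0$. Then $n=O(k^d)$ and $H=O(k^2)$. Theorem 1(ii) generates the cluster, with error $k^{-10}$ say, in parallel time $(\ln k)^{O(1)}$ on $k^{O(1)}$ processors. This is consistent with the completeness theorem of Moore and Machta, which concerns prescribed paths.

Next consider simple random walk on any connected undirected graph, with unit capacities, $k\le n$ and arbitrary starting points. Each walk stops no later than its first visit to a given vacant vertex, so its mean length is at most $n^3$. Adding absorption with probability $\delta/n^4$ per step therefore changes the law by at most $\delta$ and gives $H=n^4/\delta$. For inverse polynomial $\delta$, Theorem 1 yields parallel time $(\ln n)^{O(1)}$, or mean serial cost $O(mn^\varepsilon)$ for every fixed $\varepsilon>0$.

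## 4. The Cost of a Batch

Stopping is a form of absorption, and one binomial variate per state separates the two afterwards. It does not increase $G$. We may therefore take $a=0$.

**Theorem 4.** A batch of $k$ replications can be generated to within $\delta$ in total variation

(i) at mean cost $\tilde O(m+\operatorname{tr}G)$;

(ii) at mean cost $\tilde O(m(nH)^\varepsilon)$, for any fixed $\varepsilon>0$.

Stepping all replications together, as Fishman does, requires as many steps as the longest replication takes. Path factorization (Athènes and Bulatov 2014) avoids these steps through Gaussian elimination, which can create dense matrices.

Part (i) adapts the idea of Friedrich and Levine by predicting the odometer repeatedly, always from below. The quantity $\operatorname{tr}G$ is the mean cost of Wilson's (1996) algorithm. Part (ii) reduces $\operatorname{tr}G$ by cutting stretches out of the paths and generating them later in batches of their own. It draws on the shortcutting of walks by Kelner and Mądry (2009) and Schild (2018), and on the intertwining construction of Rogers and Pitman (1981).

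## 5. Unresolved Issues

### Serial Cost

The constant in Theorem 1(iv) grows very quickly as $\varepsilon\to0$, and no claim of practicality is made for that part. We do not know whether $\tilde O(m)$ is attainable for every chain. Parts (ii) and (iv) use different implementations, and we have not obtained both bounds at once.

### Identity of Replications

The method gives counts and occupancies. It does not say which replication stopped where.

### Implicit State Spaces

The method requires the transition matrix. It does not apply as it stands to a chain known only through a program that generates transitions.

## APPENDIX

### Two Lemmas

One solve gives a vector $w$ with $1\le w(I-P)\le3$. Then $1\le\mathbf1G\le w$ and $|w|\le3nH$. Restart the chain from $0$ with law proportional to $w(I-P)$, and put $w(0)=|w(I-P)|$. The resulting irreducible chain $\bar P$ has stationary measure $w$. Let $R(x,y)$ be its mean number of visits to $x$ before hitting $y$, starting at $x$, divided by $w(x)$. Thus $R(x,x)=0$ and $R(x,0)=G(x,x)/w(x)$.

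The two parts of the first lemma are essentially due to Cohen et al. (2016) and Tetali (1999).

**Lemma 1.** (i) With $d=O(\ln(2n/\delta'))$ solves one can find a *sketch* $\zeta:V\cup\{0\}\to\mathbb R^d$ that, with probability at least $1-\delta'$, satisfies

$$R(x,y)\le\|\zeta(x)-\zeta(y)\|^2\le2R(x,y)\quad\text{for all }x,y.$$

In that case $\gamma(x)=w(x)\|\zeta(x)-\zeta(0)\|^2$ lies in $[G(x,x),2G(x,x)]$.

(ii) If $p_A$ is the kernel of $\bar P$ watched on a set $A$, then $\sum_{x,y\in A}w(x)p_A(x,y)R(x,y)\le2(|A|-1)$.

*Proof.* Put $\|\nabla f\|^2=\frac12\sum w(x)\bar p(x,y)(f(x)-f(y))^2$. By stationarity this equals $f^T\operatorname{diag}(w)(I-\bar P)f$. Let $f(z)$ be the mean number of visits to $x$ before $y$, starting at $z$, divided by $w(x)$. Then $\operatorname{diag}(w)(I-\bar P)f=e_x-e_y$, so

$$\|\nabla f\|^2=f(x)-f(y)=R(x,y).\tag{A.1}$$

Up to a constant, $f=h_x-h_y$, where $h_x=G(\cdot,x)/w(x)$ and $h_0=0$. A scaled random sign matrix $\Omega$ with $d$ rows preserves the squared distances among the vectors $\nabla h_x$ to within ten percent, with the stated probability (Achlioptas 2003). Each row of $\Omega\nabla G$ takes one solve. Inverse polynomial accuracy suffices because $R(x,y)\ge1/w(x)$ for $x\in V$, $y\ne x$. Rescaling proves (i).

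Watching the chain on $A$ preserves $R$, so (A.1) holds for $p_A$. By Dirichlet's principle, $R(x,y)$ is then at most the effective resistance for the conductances $\frac12[w(x)p_A(x,y)+w(y)p_A(y,x)]$. Foster's theorem states that conductance times effective resistance sums to $|A|-1$ over the edges. This proves (ii). ∎

**Lemma 2.** Fix $x$ and $\nu\ge0$, and put $\Gamma=G(x,x)$ and $\mu=(\nu G)(x)$. Let independent replications read the stacks in turn, each halted at a possibly randomized stopping time of its own. Suppose that their departure counts $Z$ satisfy $EZ\le\nu G$. Then

(i) $\operatorname{pr}(Z(x)>4\mu)\le e^{-\mu/\Gamma}$.

(ii) If $W$ is the odometer of a fixed $\sigma$ on the same stacks,

$$\operatorname{pr}\big(W\le Z\text{ and }|W(x)-((\sigma-\sigma_W)G)(x)|\ge\mu/8\big)\le3e^{-\mu/(1100\Gamma)}.$$

*Proof.* Let $q\ge0$ satisfy $Gq\le\kappa$, and let $Y$ be the sum of $q$ over the departures of one replication. Ordering the times in the expansion of $Y^i$ gives Kac's bound $EY^i\le i!\,\kappa^{i-1}EY$. Hence $Ee^{Y/2\kappa}\le1+EY/\kappa$, and independence gives

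$$E\exp(Zq/2\kappa)\le\exp(\nu Gq/\kappa).\tag{A.2}$$

Taking $q=e_x$ and $\kappa=\Gamma$ proves (i).

For (ii), fire legally in a fixed order. To a firing at $y$ with card $\xi$ attach the increment $G(\xi,x)-(PG)(y,x)$, where $G(0,x)=0$. These are martingale differences bounded by $\Gamma$. Since $PG=G-I$, their sum is $W(x)-((\sigma-\sigma_W)G)(x)$.

Let $q(y)$ be the variance of an increment at $y$. The same martingale for one replication from $z$ shows that $(Gq)(z)$ is the variance of its number of visits to $x$. This is at most $2G(z,x)\Gamma$. Thus (A.2), with $\kappa=2\Gamma^2$, gives $\operatorname{pr}(Zq>8\mu\Gamma)\le e^{-\mu/\Gamma}$.

Outside that event, $W\le Z$ implies that the conditional variances sum to at most $b=8\mu\Gamma$. Freedman's (1975) inequality bounds the probability of a deviation $t$ together with such a sum by $2\exp(-t^2/[2(b+\Gamma t)])$. Take $t=\mu/8$. ∎

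### Proof of Theorem 2

The right side of (2) is monotone in $u$, and it changes by at most $|u-u'|P$, taken entrywise, when $u$ becomes $u'$. Since $P^t\to0$, there is a unique solution. It lies above every subsolution and below every supersolution.

Normalize $|s|=1$, and let $u^*$ solve (2) with the *doubled* capacities $2c$. We maintain a plan $f$ for $(s,c)$ and a number $\Delta$ such that $u^*\le f+\Delta w$. Since $u^*\le sG\le w$, we may begin with $f=0$ and $\Delta=1$.

Write $s-c+fP-f=r-c'$, in positive and negative parts. Then $c'\le c$. Put $\theta=\Delta/2$ and $b=c'/(\theta w)$, and find $g$ with

$$\|g(I-P+\operatorname{diag}b)-r\|_\infty\le\Delta/4.$$

This is one solve for the chain $(I+\operatorname{diag}b)^{-1}P$. Replace $f$ by $f+g'$, where $g'=(g-\theta w)^+$.

*The new vector is a plan.* Where $g'>0$ we have $bg\ge c'$, and so

$$r-c'+g'P-g'\ \ge\ r-c'-g(I-P)+\theta w(I-P)\ \ge\ bg-c'-\Delta/4+\theta\ \ge\ 0.$$

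Where $g'=0$, the amount of fluid does not decrease.

*The gap shrinks.* Put $g^*=(u^*-f)^+\le2\theta w$, so that $bg^*\le2c'$. Where $g^*>0$,

$$g^*=s-2c+u^*P-f\ \le\ r-c'-c+g^*P\ \le\ r+g^*P-bg^*.$$

The outer inequality is trivial where $g^*=0$. The inverse of $I-P+\operatorname{diag}b$ lies between $0$ and $G$, so $g^*\le g+\Delta w/4$. Therefore $u^*\le f+g'+\frac34\Delta w$.

After $O(\ln2nH)$ steps we have $\Delta|w|\le1/4$. The vector $u^*/2$ solves (2) for $(s/2,c)$, so $A_{s/2,c}(u^*/2)=1/2$. The function $A_{s,c}(f)$ increases in $s$ and $f$ and is 1-Lipschitz in $f$ for the $L^1$ norm. Hence $A_{s,c}(f)\ge1/2-1/4$, which proves (i).

For (ii), repeat with $(r,c')$ in place of $(s,c)$ and add the plans. The sum $f$ is a plan, hence a subsolution of (2). If $r$ is its unplaced fluid, then $f+rG$ is a supersolution and $|r|\le(3/4)^t|s|$. ∎

### Proof of Theorem 3

(i) Since $f$ is a plan supported on $S$, we have $0\le f\le(s/2-c)G_S$ on $S$. Consequently $(s-c)G_S\ge y/2$.

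Let $W_S$ be the odometer when only states of $S$ may fire. Let $Z$ count departures when every unplaced replication in $S$ runs until it leaves $S$. By (1), $W_S\le W$ and $W_S\le Z$.

At a soft state $y(x)\ge LG_S(x,x)$. Apply Lemma 2(ii) to the chain killed outside $S$, with $\nu=s$. The final configuration is nonpositive on $S$, so

$$W(x)\ge W_S(x)\ge y(x)/2-y(x)/8$$

except with probability $3e^{-L/1100}$. Lemma 2(i) with $\nu=s/16$ gives $v(x)\le y(x)/4$ except with probability $e^{-L/16}$.

Thus $v\le W$ at all soft states, with the asserted probability. Every other departure is from a state with $c(x)=0$ that holds a replication, and is legal. By (1), no such departure can be the first to exceed $W$.

(ii) Put $z=s/2+fP-f$ and $z(0)=\sum f(x)p(x,0)$, and let $c(0)=\infty$. Suppose first that hard states were treated as soft. The mean departure counts would then be $f/8$, and the mean numbers stopping would be $z/8$. Theorem 2 gives

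$$\sum_x\min\{c(x),z(x)/8\}\ge|s|/64.$$

Let $\mu(x)$ be the actual mean number that stop at $x$, and let $t$ be the sum of $\mu$ over hard states. A path is changed only if it stops at a hard state. Hence

$$\Sigma:=\sum_x\min\{c(x),\mu(x)\}\ge|s|/64-t.$$

A replication from $x'$ reaches $x$ inside $S$ with probability at most $G_S(x',x)/G_S(x,x)$. At a hard state, therefore, $\mu(x)\le y(x)/(16G_S(x,x))\le L$, while $c(x)\ge1$. So $\Sigma\ge t/L$ as well. The two bounds give $\Sigma\ge|s|/(128L)$.

The number $Y$ that stop at $x$ is a sum of independent Bernoulli variables, and $\min(c(x),Y)$ of them are placed. For an integer $c\ge1$,

$$E\min(c,Y)\ge c\,E[1-(1-1/c)^Y]\ge c(1-e^{-EY/c})\ge\tfrac12\min(c,EY).$$

The mean number placed is thus at least $\Sigma/2$. ∎

### Proof of Theorem 1

Take $L$ to be a large multiple of $\ell$, and run $\lceil256L\ln(3k/\delta)\rceil$ rounds. Each uses one batch and $O(\ell)$ solves. By Lemma 1 and Theorem 3, each of the following has probability at most $\delta/3$:

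- some sketch fails;
- no sketch fails, but some round has $v\not\le W$;
- no sketch fails, but a replication remains unplaced.

Suppose that none occurs. If $u\le U$ before a round, then $W=U-u$, so $u\le U$ after it. At the end $\sigma_u\le0$, which forces $u=U$. The sum of the batches is then the serial table. This proves (i).

For (ii), perform each solve by repeated squaring, using $(I-Q)^{-1}=\prod_i(I+Q^{2^i})$. A replication survives $2H$ steps, rounded up, with probability at most $1/2$. Truncating all paths at $O(H\ell)$ steps therefore adds at most $\delta$ to the error. For each replication and time, draw a random next state from every state, and compose these maps by parallel prefix computation. Each operation takes $\ell^{O(1)}$ parallel time. Finally, replace $\delta$ by $\delta/2$.

Parts (iii) and (iv) follow from (i) and Theorem 4, with error of order $\delta/\ell^2$ per batch. ∎

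### Proof of Theorem 4(i)

Here $\sigma=s$ and $\sigma_U=0$. For this proof choose $w$ with $s+1\le w(I-P)\le s+3$. Obtain $\gamma$ from Lemma 1 with failure probability $\delta/(3H)$, and truncate it to $[1,2H]$. Let $L$ be a large multiple of $\ell$, and put

$$\alpha_t=2^{-t}(2L+3n/\delta),\qquad X_t=\{x:\alpha_tw(x)\ge L\gamma(x)\}.$$

Begin with $u=0$. Stage $t=0,1,\dots$ has three steps.

1. Compute $r$ within $1$ of $\sigma_uG$.
2. Fire each $x\in X_t$ in one multinomial block of size $\lfloor r(x)-\alpha_tw(x)/4\rfloor$, truncated to $[0,\alpha_tw(x)]$.
3. Make single legal firings outside $X_{t+1}$ until none is possible.

Stop after the stage in which $X_{t+1}$ is empty, or as soon as the single firings exceed $2L\sum\gamma(x)$. There are $O(\ell)$ stages, so the mean cost is $\tilde O(m+\operatorname{tr}G)$. The total count in the output is always $e^{O(\ell)}$.

We show that, with probability at least $1-\delta$, every stage begins with

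$$u\le U,\qquad U-u\le\alpha_tw\text{ on }X_t,\qquad\sigma_u\le0\text{ off }X_t.\tag{A.3}$$

If $\gamma$ is correct then $X_0=V$. Since $EU\le w$, Markov's inequality gives (A.3) at $t=0$ except with probability $\delta/3$.

At stage $t$, let $W$ be the odometer of $\sigma_u$ on the unread cards. On the same cards, launch $\lfloor\alpha_tw(x)\rfloor$ replications from each $x\in X_t$, and halt each at its next arrival in $X_t\cup\{0\}$. Their departure counts satisfy $EZ\le\alpha_tw$, because $wP\le w$.

Under (A.3), $W=U-u\le Z$ on $X_t$. Off $X_t$, arrivals and departures balance under $Z$, and $\sigma_u\le0$. So no legal firing there can be the first to exceed $Z$, and $W\le Z$ everywhere. By Lemma 2(ii), outside an event of probability $3ne^{-L/1100}$, (A.3) implies

$$|W-\sigma_uG|<\alpha_tw/8\quad\text{on }X_t.$$

Since $\alpha_tw\ge L\ge16$ there, each block is at most $W(x)$ and leaves at most $\alpha_tw(x)/2$ firings. Step 3 then restores (A.3), by (1).

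A state has fewer than $2L\gamma(x)$ firings left when it leaves $X_t$, so the limit on single firings is not reached. At the end $u\le U$ and $\sigma_u\le0$, whence $u=U$. ∎

### Proof of Theorem 4(ii)

We first describe one shortcutting step, then choose where to apply it, and then assemble the recursion.

Let disjoint *regions* in $V$ be given, each containing at most $C$ *terminals*. Let $T$ be the set of terminals, and let $0<\lambda\le1/2$. Declare each step within a region *inner* with probability $1-\lambda$. All other steps are *outer*. Write $P=P_{\rm in}+P_{\rm out}$ accordingly.

Run the chain from $x$ until it takes an outer step or arrives in $T$. Let $g(x)\ge\lambda$ be the probability that the last step of this run is outer. Let $G_T(x)$ be the mean number of departures from $x$ in the run.

**Lemma 3.** With $C+1$ solves and $O(mC)$ operations one can construct numbers $D(x)\in[g(x),2g(x)]$, a chain $P^+$ on $V$ and a copy $V^\circ$ of $V$, and a chain $Q$, with the following properties.

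(i) A $P^+$-path from $y^\circ$ arises from a $P$-path from $y$ by randomly replacing each visit $z$ by $z^\circ z$, $z^\circ$, $z$ or nothing. Visits outside all regions become $z^\circ z$. The first visit becomes $y^\circ y$ with probability $D(y)$. Given that event, the rest is a $P^+$-path from $y$.

(ii) A batch for $P$ is obtained from a batch for $P^+$, then a batch for $Q$, and $O(mC)$ operations.

(iii) $P^+$ has $O(m+nC)$ transitions and mean absorption times at most $2H+O(\lambda^{-1}\ln(1/\lambda))$. $Q$ has at most $nC$ states, $O(mC)$ transitions and mean absorption times $O(\lambda^{-1}\ln(C/\lambda))$.

(iv) For $x\in V$, $G^+(x,x)\le\min\{G(x,x),\ G_T(x)+1+D(x)G(x,x)\}$.

(v) States of $V^\circ$ never occur consecutively. Deleting them from a $P^+$-path that avoids $T$ leaves a possible $P$-path.

*Proof.* For $b\in T$ put $B^*(x,b)=\sum_{t\ge1}P_{\rm in}^t(x,b)g(b)$. This is the probability that the last arrival in $T$ before the first outer step is at $b$. Hence

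$$B^*\mathbf1=1-g,\qquad B^*(\cdot,b)=P_{\rm in}\big(B^*(\cdot,b)+g(b)e_b\big).$$

Put $\eta=\lambda^3/(8C^2)$. One solve approximates $g$. Then $C$ solves, each treating one terminal of every region, give $\tilde B$ within $\lambda\eta/4$ of $B^*$. Set $B=\tilde B-\eta$ where this is at least $\lambda\eta/4$, and $B=0$ elsewhere, including all columns outside $T$. Then

$$B^*-\eta-\lambda\eta/2\le B\le B^*.$$

Put $D=1-B\mathbf1$, so that $g\le D\le g+2\eta C\le2g$. Regarding $D$ as a diagonal matrix, put $F=D+B$ and $\Phi=P_{\rm in}F$. Where $B>0$,

$$\Phi\ge B^*-(1-\lambda)(\eta+\lambda\eta/2)\ge B^*-\eta+\lambda\eta/2\ge B.$$

So $\Phi\ge B$ holds exactly, despite the approximate solves.

*An enlarged chain.* A replication at $y$ is either *shown* or *hidden with target* $b$. A *fresh* status is shown with probability $D(y)$, and hidden with target $b$ with probability $B(y,b)$. A *$b$-step* from $x$ has these outcomes:

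- it ends hidden at $y$ with target $b$, with probability $P_{\rm in}(x,y)B(y,b)/\Phi(x,b)$;
- it ends shown at $b$, with probability $P_{\rm in}(x,b)D(b)/\Phi(x,b)$.

A hidden replication with target $b$ takes a $b$-step. One shown at $x$ takes a $b$-step with probability $(\Phi-B)(x,b)/D(x)$, for each $b\in V$. With probability $P_{\rm out}(x,y)/D(x)$ it moves to $y$ and draws a fresh status, or is absorbed if $y=0$. These probabilities sum to one.

From a fresh status at $x$, a $b$-step has total probability $\Phi(x,b)$. It follows that the next position is $y$ with probability $p(x,y)$, and that the status is then fresh again. By induction, the positions form a $P$-path and the current status is fresh given the positions so far.

Record each shown visit as $y$ and each fresh draw as $y^\circ$. The record is the chain

$$P^+(x,b)=\frac{(\Phi-B)(x,b)}{D(x)},\qquad P^+(x,y^\circ)=\frac{P_{\rm out}(x,y)}{D(x)},\qquad P^+(y^\circ,b)=F(y,b).$$

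This proves (i) and (v).

Let $Q$ take $b$-steps on the pairs $(x,b)$ with $b\in T$ and $\Phi(x,b)>0$, and be absorbed on being shown. Given the record, the omitted stretches are independent $Q$-paths. Each transition $x\to b\in T$ starts one at $(x,b)$. Each transition $y^\circ\to b$ starts one at $(y,b)$ with probability $B(y,b)/F(y,b)$. Every other transition out of $V$, and every transition of $Q$, corresponds to one known transition of $P$. This proves (ii). The sizes in (iii) follow because each state has at most $C$ possible targets.

*Estimates.* On $V$ the kernel of $P^+$ is $D^{-1}\Psi D$, where $\Psi=(\Phi-B)D^{-1}$. The columns of $\Psi$ outside $T$ are those of $P_{\rm in}$. For $b\in T$ we have $(\Phi-B)(x,b)\le4\eta C$. The columns in $T$ therefore contribute at most $4\eta C^2/\lambda=\lambda^2/2$ to any row sum. Thus $\|\Psi\|_\infty\le1-\lambda/2$, and the resolvent identity gives

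$$(I-\Psi)^{-1}(x,x)\le G_T(x)+\tfrac1\lambda\cdot\tfrac{\lambda^2}2\cdot\tfrac2\lambda=G_T(x)+1.$$

Freshness gives $G^+(y^\circ,x)=G(y,x)D(x)$. Splitting a path at its first visit to $V^\circ$ proves the second bound in (iv). The inequality $G^+(x^\circ,x)\ge D(x)G^+(x,x)$ proves the first.

A $P^+$-path stays in $V$ for $t$ steps with probability at most $\lambda^{-1}(1-\lambda/2)^t$. From $V^\circ$ its mean length is at most $2H$. After one step, a surviving $Q$-path stays where $B\ge\lambda\eta/4$, and its kernel there is at most $P_{\rm in}(x,y)B(y,b)/B(x,b)$. It survives $t$ more steps with probability at most $4(1-\lambda)^t/(\lambda\eta)$. Summing these tails, capped at one, completes (iii). ∎

*Parameters.* Fix an integer $q\ge4$. From now on constants may depend on $q$. Let $\Lambda$ be the maximum of $n$, $H$ and a large constant, and put

$$K=\Lambda^{1/q},\quad M=\Lambda^{1/q^2},\quad C=\lceil M^2\rceil,\quad J=2q^2+1,\quad\beta=K^{1/J}.$$

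**Lemma 4.** Consider a chain with at most $\Lambda^2$ states and mean absorption times $O(K^h)$, where $4\le h\le q$. Let a correct sketch with $d=O(\ln\Lambda)$ be given, and let $X$ be a set of states with $G(x,x)\ge K^4$. There is a random *sweep* of $J$ applications of Lemma 3, with $\lambda=K^{2-h}$ and terminals in $X$, such that

$$E\,\#\{x\in X:\ G(x,x)\text{ fails to fall by a factor }\Lambda^{a}\}\le\Lambda^{-a}|X|.$$

Here $a>0$ depends only on $q$. Choosing the regions takes $O(\ln\Lambda)$ solves and nearly linear additional work.

*Proof.* Put $A_0=X\cup\{0\}$. For $1\le j<J$, form $A_j$ by keeping $0$ and keeping each other point of $A_{j-1}$ with probability $1/M$. Put $A_J=\{0\}$. Cover $\mathbb R^d$ with nested dyadic grids whose sides range from $\Lambda^{-O(1)}$ to $\Lambda^{O(1)}$, under one uniform random shift. Identify states with their sketches.

*Regions.* For $0\le j<J$, take the maximal grid cells that contain at most $C$ points of $A_j$ and no point of $A_{j+1}$. The points of $A_j$ in such a cell form a *group*. Give the nonempty groups distinct nonzero binary labels, and label the rest of $A_j$ zero.

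For each state outside $A_j$, compute the mean of each bit of the label at which it first hits $A_j$, with error below $1/6$, and round. The region of a group consists of the states with its label, and the group is its set of terminals. The region contains every state that first hits $A_j$ in the group with probability at least $2/3$.

All regions are computed from the chain at the start of the sweep. Apply Lemma 3 for $j=0,\dots,J-1$ in turn, placing each copy of a state in that state's region. Let $D_j$ be the function $D$ at step $j$. The points of $A_j$ lie outside all regions of earlier steps, so their visits are retained until step $j$.

*A good level for $x$.* Fix $x\in X$. In the starting chain, let $\tau_j$ be the first positive time in $A_j$, let $Y_j$ be the state then, and let $\psi_j$ be the mean number of visits to $x$ before $\tau_j$. Since $\psi_0=1$ and $\psi_J=G(x,x)>\beta^J$, there is a first $j=j(x)$ with $\psi_{j+1}\ge\beta\psi_j$. For $i\le j$ we have $\psi_i\le K$. Decomposition into excursions from $x$ gives

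$$\lambda E_x\tau_j\le\lambda\,\psi_j\,E_x\tau_J/G(x,x)=O(1/K).\tag{A.4}$$

For each level $i<J$ put $\phi_i(x)=w(x)\sum_yp_{A_i\cup\{x\}}(x,y)R(x,y)$. This is independent of whether $x\in A_i$, so Lemma 1(ii) yields

$$\sum_{x\in X}E\phi_i(x)\le2|X|.\tag{A.5}$$

The excursion decomposition also gives $E_xR(x,Y_j)=\psi_j\phi_j(x)/w(x)$.

Take the cell of $x$ whose side $r$ satisfies $\beta\psi_j/4\le dr^2w(x)<\beta\psi_j$. We have $x\notin A_{j+1}$, and every $y\in A_{j+1}$ has $R(x,y)\ge\psi_{j+1}/w(x)>dr^2$. So the cell avoids $A_{j+1}$.

At each fixed level this cell depends only on $A_j$ and the shift. The probability that it avoids $A_{j+1}$ while holding more than $C$ points of $A_j$ is at most $1/\beta$. For $j<J-1$ this follows from $(1-1/M)^C\le1/\beta$. For $j=J-1$ it follows from $E|A_j\cap X|\le1$. Outside this event, the points of $A_j$ in the cell belong to a single group.

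Averaged over the shift, the probability that $Y_j$ falls outside the cell is at most

$$E_x\|\zeta(x)-\zeta(Y_j)\|_1/r\le d\sqrt{8\phi_j(x)/\beta}.\tag{A.6}$$

The conditional probability of missing the group is a martingale along the path, and it exceeds $1/3$ outside the group's region. So the path is outside the region at some time up to $\tau_j$ with probability at most $3\operatorname{pr}_x(Y_j\notin\text{cell})$.

*Progress.* By Lemma 3(i), the path from $x$ at step $j$ is derived from an original path conditioned on an event of probability $\prod_{i<j}D_i(x)$. Each original step produces at most $2^j$ steps. Since $D_j\le2g$,

$$\prod_{i\le j}D_i(x)\le6\operatorname{pr}_x(Y_j\notin\text{cell})+2^{j+1}\lambda E_x\tau_j.$$

By (A.4) to (A.6), the sum of these products over $X$ has mean $O(d\beta^{-1/2}|X|)\le\beta^{-1/3}|X|$. The product is therefore at most $\beta^{-1/6}$, except for a set of states of mean size at most $\beta^{-1/6}|X|$.

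For any other $x$, let $i\le j$ be the first step with $D_i(x)\le\theta:=\beta^{-1/(6J)}$. The product of the earlier factors is at least $1/K$. At step $i$ the run defining $G_T(x)$ ends by the first arrival in $A_i$, so $G_T(x)\le K\psi_i\le K^2$. By Lemma 3(iv), the sweep leaves a diagonal entry of at most

$$K^2+1+\theta G(x,x)\le2\theta G(x,x).$$

Since $\theta$ is a fixed negative power of $\Lambda$, the lemma follows. ∎

*The recursion.* Say that a chain has level $h$ if its mean absorption times are at most $K^h$. The given chain has level $q$. If $h\le3$, then $\operatorname{tr}G\le nK^3$ and we use Theorem 4(i).

Otherwise let $V_0$ be the chain's state set, and begin with $X=V_0$. Before each sweep, compute a new sketch and permanently remove from $X$ every state with $\gamma(x)<2K^4$. Diagonal entries of $G$ never increase, so a removed state keeps $G(x,x)<2K^4$. Let the sketches fail with total probability at most $1/\Lambda$. Failure affects only the cost, and it adds $O(n)$ to the expectation below.

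Put $t=\lfloor1/a\rfloor+1$. Since $1\le G(x,x)\le\Lambda$ on $V_0$, a state that stays in $X$ for $t$ sweeps fails in at least one of them. Thus every $t$ sweeps multiply $E|X|$ by at most $t\Lambda^{-a}$. After $t^2$ sweeps $E|X|=O(n/\Lambda)$, and

$$E\sum_{x\in V_0}G(x,x)=O(nK^4).$$

All terminals lie in $V_0$. By Lemma 3(v), runs of states outside $V_0$ have bounded length in the final chain. A fixed fraction of the positions on every closed walk therefore lies in $V_0$. Cyclic symmetry gives $\operatorname{tr}P^i=O(\sum_{x\in V_0}P^i(x,x))$ for $i\ge1$. Hence the final chain has $E\operatorname{tr}G=O(nK^4)$. It has $O(m+nC)$ transitions.

Generate its batch by Theorem 4(i), and undo the shortcuts in reverse order by Lemma 3(ii). This requires a bounded number of batches for chains $Q$. Each $Q$ has $O(nC)$ states, $O(mC^2)$ transitions and mean absorption times $O(K^{h-2}\ln\Lambda)\le K^{h-1}$. So it has level $h-1$, and the recursion has depth less than $q$.

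Every chain that arises has $O(\Lambda C^q)\le\Lambda^2$ states, as Lemma 4 requires. There are boundedly many calls to Theorem 4(i). Each therefore involves $e^{O(\ell)}$ replications and may be allowed a fixed fraction of the error $\delta$. The total mean cost is

$$\tilde O(mC^{2q+2}K^4)=\tilde O(m\Lambda^{10/q}).$$

Taking $q\ge10/\varepsilon$ completes the proof. ∎
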